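\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\title{Learning from Users of Unknown Attentiveness:\\ Optimal Adaptive Rates up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the comparison mode of a large language model, users label pairs of responses to their own prompts. Cai and Li filter these labels by assigning each user one attentiveness level, and their guarantees need a win rate shared across users. We drop both restrictions. Each user has an arbitrary prompt distribution, and attentiveness may vary arbitrarily from one comparison to another. We assume that each user gives $n$ independent labels and that all users share a best hypothesis in a class of finite VC dimension. This is the multitask setting of Hanneke and Kpotufe, where no learner can in general match an oracle that knows which sources are good. We determine what can be achieved instead. One learner, given no information on quality, attains the minimax rate of learners that know the list of user qualities but not who has which. This holds up to a polylogarithmic factor in the total number of labels, for every Bernstein noise exponent and every list of transfer exponents that are at least one. We give the rate in closed form when the number of users is at most an explicit polynomial in $n$, and for any number of users when there is no noise condition. The results are statistical, and the learner is not computationally efficient.
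\end{abstract}

\section{Introduction}

A chat platform can collect preference data by showing a user two responses and recording a click. Such labels are plentiful, but their quality is unknown, and no comparison is labeled twice. Cai and Li \cite{CL} propose to generate the two responses from a stronger and a weaker model. How often a user picks the stronger model then reveals that user's attentiveness, and inattentive users can be removed before training.

They point out two limits of this approach. If users ask different kinds of questions, the stronger model's win rate differs between users, and attentiveness is no longer identifiable \cite[Appendix D.4]{CL}. Attentiveness may also depend on the comparison itself \cite[Section 5]{CL}. A user who reads short answers and guesses on long ones can have an excellent record and still be useless where the preference model is wrong. This raises the question of how well preferences can be learned when both effects are present.

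With both effects present, the users are learning tasks that have only their best hypothesis in common. Hanneke and Kpotufe \cite{HK} found the minimax rates for this setting when the quality of each task is known. They also proved that, for bounded sample size per task, no learner attains those rates without such knowledge. Hanneke and Xu \cite{HX} extended the impossibility to large samples. To our knowledge, the best rate attainable without this knowledge has remained open, as has the existence of one learner that attains it for all populations of tasks.

We answer both questions up to logarithmic factors, for users who give the same number $n$ of labels and share a best hypothesis in a class of VC dimension $d\ge2$.
\begin{itemize}
\item We give a learner that needs no information about the users, and a measure of the evidence that the users supply against each wrong hypothesis. The learner discards every hypothesis whose evidence exceeds $d$ times a polylogarithmic factor (Theorem~\ref{thm:upper}). Whenever the evidence is below a constant times $d$, there is a problem with the same mix of users on which every learner fails (Theorem~\ref{thm:lower}). The measure slightly randomizes how often each user meets the relevant comparisons. Some such smoothing is necessary (Proposition~\ref{prop:smooth}).
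\item On every class of Hanneke and Kpotufe with transfer exponents at least one, the same learner is within a polylogarithmic factor of the best learner that knows the exponents but not their assignment to users (Theorem~\ref{thm:adapt}).
\item We compute this rate for $m\le d\,n^{(1-\beta)/\beta}$ users, where $\beta$ is the noise exponent (Theorem~\ref{thm:rate}). The formula shows that polynomially many users can already force a polynomial loss against the oracle.
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of the tools. All proofs are in Appendix~\ref{app:proofs}.

\section{Preference Learning and User Behavioral Model}

\subsection{Preference Learning}

A \emph{comparison} $x$ consists of a prompt and two responses, and may also record which model produced each response. Comparisons are finite strings, so they form a countable set. The label $z\in\{\pm1\}$ equals $+1$ if the first response is chosen. The platform fits a class $\cH$ of $\{\pm1\}$-valued functions of $x$, with VC dimension $d\ge1$. The main example is the class of signs of reward differences.

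User $j=1,\dots,m$ supplies $n_j=n$ independent samples $(x,z)$ from a law $P_j$. Performance is measured under a target law $P_0$, from which an expert supplies $n_0\ge0$ samples. All samples are independent, and the learner sees who supplied each one.

\subsection{User Behavioral Model}

Let $p(x)$ be the probability that an attentive person chooses the first response. The sample-level version of the model in \cite{CL} is
\begin{equation}\label{eq:model}
P_j(z=1\mid x)=\tfrac12+\eta_j(x)\bigl(p(x)-\tfrac12\bigr).
\end{equation}
The attentiveness function $\eta_j(\cdot)\in[0,1]$ and the distribution of $x$ are arbitrary, unknown and specific to the user. If $\cH$ contains the sign of $p-1/2$, then \eqref{eq:model} implies the following condition, which is all that our learner needs.

\begin{assumption}\label{ass:shared}
Some $h^*\in\cH$ minimizes $P_j(h(x)\ne z)$ over $\cH$ for every $j=0,\dots,m$.
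\end{assumption}

For a hypothesis $h$, define
\[
u_j(h)=P_j\bigl(h(x)\ne h^*(x)\bigr),\qquad e_j(h)=P_j(h(x)\ne z)-P_j(h^*(x)\ne z).
\]
The goal is a small target excess risk $e_0(h)$. For $h\in\cH$, put $\gamma_j=e_j/u_j\in[0,1]$, with $\gamma_j=0$ if $u_j=0$. User $j$ meets a comparison on which $h$ and $h^*$ disagree with probability $u_j$, and then sides with $h^*$ with probability $(1+\gamma_j)/2$. We call the list $(u_j,\gamma_j)_{j=0}^m$ the \emph{profile} of $h$, and $s_j=n_ju_j\gamma_j^2$ the \emph{strength} of user $j$ against $h$. Any list of $m+1$ points of $[0,1]^2$ will also be called a profile, with $e_j=u_j\gamma_j$.

Throughout, $\delta\in(0,1/10]$ is a failure probability, logarithms are natural, and
\[
M=mn+n_0,\qquad L=\log(20M/\delta),\qquad \Lambda=dL .
\]
The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

\section{Learning via Stratified Voting}

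\subsection{The Algorithm}

The filter of \cite{CL} asks how often a user sides with the stronger model. We ask how often the user sides with a challenger $h'$ against an incumbent $h$. Each sample with $h'(x)\ne h(x)$ casts the \emph{vote} $zh'(x)$. Let $K_j$ be the number of votes of user $j$, let $S_j$ be their sum, and let $S_{j,k}$ be the sum of the first $k$ of them.

A \emph{cell} is a triple of integers $(k,k',t)$ with $1\le k\le k'\le n$ and $|t|\le k$. For a cell, set
\[
N=\#\{j\ge1:k\le K_j\le k'\},\qquad A=\#\{j\ge1:k\le K_j\le k',\ S_{j,k}\ge t\},
\]
and let $q$ be the probability that $k$ independent fair signs sum to at least $t$. Among the $N$ users in a stratum of activity, $A$ pass an agreement filter, whereas coin flipping would let about $qN$ pass. Let $W=\{2^{-i}:i\in\mathbb Z,\ 4\le i\le\log_2(64M)\}$.

\begin{algorithm}[ht]
\caption{Stratified Voting}\label{alg}
\begin{algorithmic}[1]
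\Statex \textbf{Input:} the samples, the class $\cH$, and $\delta$
\For{each ordered pair $h',h\in\cH$}
\State \emph{Group test.} Declare $h$ beaten if, for some cell,
\[
\max\Bigl\{\sqrt A-\sqrt{qN},\ \sqrt{(1-q)N}-\sqrt{N-A}\Bigr\}>72\sqrt\Lambda .
\]
\State \emph{Individual test.} Declare $h$ beaten if
\[
\sum_{j=0}^m\Bigl(\max_{w\in W}\,(wS_j-4w^2K_j)-3L\Bigr)_+>2\Lambda .
\]
\EndFor
\State \textbf{Output:} an unbeaten $\hat h\in\cH$, or any element of $\cH$ if there is none
\end{algorithmic}
\end{algorithm}

The individual test collects evidence from users whose own records are too one-sided to be chance. The group test collects evidence from users who cannot be certified one by one. Different users may count in different contests, so no single attentiveness level is ever estimated.

\subsection{Matching Upper and Lower Bounds}

Suppose we knew a profile but not which user has which entry. A user would then look like a random draw from the list. The next definition measures how far the votes of such a user are from coin flips.

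\begin{definition}\label{def:info}
Fix a profile and $\tau\in[0,1]$. Let $\theta$ be uniform on $[1-\tau,1]$, and put
\[
\pi_j(k)=\Pp\bigl(\Bin(n,\theta u_j)=k\bigr),\qquad N_k=\sum_{j=1}^m\pi_j(k).
\]
Let $Q_k$ be the law on $\{\pm1\}^k$ obtained by choosing $j$ with probability $\pi_j(k)/N_k$ and then drawing $k$ independent signs of mean $\gamma_j$. Let $U_k$ be the uniform law on $\{\pm1\}^k$. The \emph{evidence} of the profile is
\[
I_\tau=s_0+\sum_{k=1}^nN_k\,\KL(Q_k\,\|\,U_k),
\]
where terms with $N_k=0$ are omitted. We write $I_\tau(h)$ for the evidence of the profile of $h$.
\end{definition}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:shared}, with probability at least $1-\delta$, the hypothesis $h^*$ is unbeaten, and every unbeaten $h$ satisfies
\[
I_\tau(h)\le C\,dL^4/\tau\qquad\text{for all }\tau\in(0,1].
\]
\end{theorem}

For the converse, let $d\ge2$ and let $x_0,\dots,x_{d-1}$ be shattered by $\cH$. The \emph{canonical problem} of a profile is as follows. The truth has $h^*(x_0)=1$ and independent uniform signs on the \emph{hard points} $x_1,\dots,x_{d-1}$. Each user independently draws a uniform type $J\in\{1,\dots,m\}$ and a uniform $\theta\in[1-\tau,1]$. The user spreads mass $\theta u_J$ evenly over the hard points and puts the rest on $x_0$. Labels follow \eqref{eq:model} with $p=(1+h^*)/2$, with attentiveness $\gamma_J$ on the hard points and $1$ on $x_0$. The target is defined in the same way, with mass $u_0$ and attentiveness $\gamma_0$.

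\begin{theorem}\label{thm:lower}
Let $d\ge2$, and fix any profile, $\tau\in[0,1]$ and $a\in(0,1]$ with $aI_\tau\le(d-1)/32$. Consider the canonical problem with $\lfloor am\rfloor$ users and $\lfloor an_0\rfloor$ expert samples. Every learner, even one that knows the profile, is wrong on at least $1/8$ of the hard points with probability at least $2/7$.
\end{theorem}

Thus, on the event of Theorem~\ref{thm:upper}, every hypothesis that survives Algorithm~\ref{alg} has a hard profile. No method solves its canonical problem from a fraction $c\tau/L^4$ of the users. This includes the Bayes rule that knows the distribution of attentiveness, which is the distribution that EM estimates in \cite{CL}.

The main step in the proof of Theorem~\ref{thm:upper} shows that simple counts capture all of the evidence. The number of votes can reveal a user's type in complicated ways. After the random factor $\theta$ is applied, however, the users with exactly $k$ votes form a positive combination of the strata $\{k\le K_j\le k'\}$, with total weight at most $1/(\tau(k+1))$. These weights sum over $k$ to a logarithm. Within a stratum the likelihood ratio is monotone, so thresholds lose only further logarithms. Without the factor $\theta$, no learner has a comparable guarantee.

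\begin{proposition}\label{prop:smooth}
Let $\cH$ consist of two hypotheses that agree at $x_0$ and differ at $x_1$. Let $n$ be large, $m=\lfloor n^{1/3}\rfloor$ and $n_0=0$. For every learner with output in $\cH$, there is an instance of \eqref{eq:model} on which $I_0(\hat h)\ge cn^{1/6}$ with probability at least $1/3$.
\end{proposition}

\begin{example}\label{ex:two}
\textbf{Two kinds of users.} Suppose that $p=(1+h^*)/2$, that all users and the noiseless target share one prompt distribution, and that $n_0=0$. Let $g$ users be always attentive, and let the others have arbitrary attentiveness functions. With probability at least $1-\delta$, Algorithm~\ref{alg} has error at most $CL^4$ times
\[
\eps_g=\max\Bigl\{\frac d{gn},\ \min\Bigl(\frac1n,\frac{dm}{g^2n}\Bigr)\Bigr\}.
\]
If $d\ge2$ and each user is always attentive with probability $g/m$, then in the worst case every learner has error at least $c\min(1,\eps_g)$ with constant probability. So the rate $d/(gn)$ of a perfect filter is attainable down to error about $1/n$. Below that level, the best rate is the pooled rate $dm/(g^2n)$.
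\end{example}

\section{Optimal Adaptive Rates}

We now turn to the classes of Hanneke and Kpotufe \cite{HK}. Fix $C_0\ge2$, a noise exponent $\beta\in[0,1]$ and transfer exponents $1\le\rho_1\le\dots\le\rho_m\le\infty$. Let $\cM(\rho,\beta)$ be the set of instances that satisfy Assumption~\ref{ass:shared} and for which, \emph{after some reordering of the users}, every $h\in\cH$ satisfies
\begin{equation}\label{eq:class}
u_j(h)\le C_0\,e_j(h)^\beta\quad(0\le j\le m),\qquad e_0(h)\le C_0\,e_j(h)^{1/\rho_j}\quad(1\le j\le m).
\end{equation}
We use $0^0=1$. The first inequality is the Bernstein noise condition, and it is vacuous for $\beta=0$. The second says how relevant a user is to the target, and it is vacuous for $\rho_j=\infty$.

Let $\eps^*(\rho,\beta)$ be the infimum of those $\eps$ for which some learner has $\Pp(e_0(\hat h)>\eps)\le1/10$ on every instance in $\cM(\rho,\beta)$. That learner may be randomized, may output a classifier outside $\cH$, and may be tailored to $\rho$, $\beta$ and $C_0$. It lacks only the order of the users. No adaptive learner can do better than $\eps^*(\rho,\beta)$ on this class. The next theorem shows that one learner comes close on all the classes at once.

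\begin{theorem}\label{thm:adapt}
Let $d\ge2$. For all $m,n,n_0$ and all $C_0,\beta,\rho$ as above, and on every instance in $\cM(\rho,\beta)$, Algorithm~\ref{alg} satisfies
\[
e_0(\hat h)\le C\,L^4\,\eps^*(\rho,\beta)
\]
with probability at least $1-\delta$.
\end{theorem}

To describe the rate, let $\varphi(\xi)=\xi$ for $\xi\ge1$ and $\varphi(\xi)=\xi^{1/\beta}$ for $\xi<1$, where the latter is read as $0$ if $\beta=0$. For $\eps\in[0,1/2]$, define
\begin{equation}\label{eq:F}
F(\eps)=n_0\eps^{2-\beta}+mn\Bigl(\frac1m\sum_{j=1}^m\eps^{\rho_j}\Bigr)^{2-\beta}+\sum_{j=1}^m\varphi\bigl(n\eps^{(2-\beta)\rho_j}\bigr),
\end{equation}
and let $\eps_F=\sup\{\eps\in[0,1/2]:F(\eps)\le d\}$.

\begin{theorem}\label{thm:rate}
Let $d\ge2$. Suppose that $\beta=0$, or that $\beta\in(0,1]$ and $m\le d\,n^{(1-\beta)/\beta}$. Then $\eps^*(\rho,\beta)\ge c\,\eps_F$. Moreover, on every instance in $\cM(\rho,\beta)$, Algorithm~\ref{alg} satisfies $e_0(\hat h)\le CL^7\eps_F$ with probability at least $1-\delta$. Here $C$ depends only on $C_0$.
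\end{theorem}

The first term of \eqref{eq:F} comes from the expert, and the second from pooling all users. The third is what filtering adds. A user who would be worth $\xi=n\eps^{(2-\beta)\rho_j}$ to an oracle keeps that value if $\xi\ge1$, and keeps $\xi^{1/\beta}$ otherwise. The reason is that this user can be hidden only among users who cast about as many votes, and the noise condition forces those users to carry some signal too.

\begin{example}\label{ex:price}
\textbf{The price of not knowing the good users.} Under the conditions of Theorem~\ref{thm:rate}, let $n_0=0$, let $g\ge d$ users have $\rho_j=1$, and let the others have $\rho_j=\infty$. With $\xi=n\eps^{2-\beta}$ we have $F=g\xi(g/m)^{1-\beta}+g\varphi(\xi)$, so
\[
\eps_F\asymp\Bigl(\frac d{gn}\cdot\min\Bigl\{\frac mg,\frac gd\Bigr\}^{1-\beta}\Bigr)^{1/(2-\beta)}.
\]
The oracle rate of \cite{HK} is the same expression without the minimum. For instance, take $d$ fixed, $\beta=1/2$, $m=n$ and $g\asymp n^{1/4}$. Up to logarithms, the oracle rate is $n^{-5/6}$ and the optimal adaptive rate is $n^{-3/4}$. A single good user gives $n^{-2/3}$, and the pooling term alone gives $n^{-7/12}$.
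\end{example}

\section{Discussions and Conclusions}

When users choose their own prompts and their attention varies across comparisons, attentiveness cannot be identified. It also need not be identified. Applying an agreement filter to each pair of hypotheses, within each stratum of activity, is optimal up to logarithmic factors in the sense of Theorems~\ref{thm:upper}--\ref{thm:adapt}.

The results have several limits. Algorithm~\ref{alg} searches over pairs of hypotheses and is not efficient in general. It learns which response is better, and does not estimate the size of the reward gap. Assumption~\ref{ass:shared} allows careless users, but excludes users with opposed tastes. The users have equal sample sizes, and the factors of $L$ are large if $m$ is exponential in $n$. The lower bounds use attentiveness that varies across comparisons, so better rates can be possible when it is constant for each user. Finally, for $\beta>0$ and $m>d\,n^{(1-\beta)/\beta}$, Theorem~\ref{thm:adapt} still applies, but we do not give the rate in closed form.

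\appendix

\section{Related Work}\label{app:related}

\subsection{Multitask Learning}
The closest works are \cite{HK} and \cite{HX}. Assumption~\ref{ass:shared} and the conditions \eqref{eq:class} are taken from \cite{HK}, which also allows unequal sample sizes. That paper shows that a ranking of the tasks suffices for the oracle rate, and that pooling is nearly optimal when $\beta=1$. For $\beta<1$, both papers construct populations on which the oracle rate cannot be reached. Our results give matching bounds for every list of exponents in $[1,\infty]$, with one learner. Multi-distribution learning under label noise \cite{HSJ} has a different goal, namely accuracy on every source.

\subsection{Annotator Reliability}
The methods of \cite{DS,KLA,CL} estimate a reliability level or confusion matrix for each annotator. Liu, Lu and Sun \cite{LLS} study inference for rewards under a model of annotator heterogeneity, and Xing \cite{Xing} proves information limits for comparisons made with limited attention. We impose no model on how attention depends on the user or the comparison. Work on untrusted batches \cite{QV,JO} allows adversarial users, but requires most users to have nearly the same law.

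\subsection{Tools}
Scanning over thresholds comes from the Berk--Jones statistic and higher criticism \cite{BJ,DJ}. The fact that a threshold preserves a divergence up to a logarithm is a reverse data processing inequality \cite{BNOP,PJL}, and Step 2 of Lemma~\ref{lem:key} is a version of it. Compton and Valiant \cite{CV} use such inequalities for adaptive location estimation. Lemma~\ref{lem:offset} is an offset symmetrization bound in the style of \cite{LRS}. The lower bounds use Assouad's method, Shearer's entropy argument and Ingster's second moment calculation \cite{Ing}. The new ingredients are the stratification by activity, the smoothing argument that proves it sufficient, and the construction of a hard problem from any surviving hypothesis.

\section{Theoretical Discussions}\label{app:proofs}

\subsection{Uniform Concentration}

\begin{lemma}\label{lem:offset}
Let $X_1,X_2,\dots$ be finitely many independent variables with countable ranges. Let $\mathcal F$ be a uniformly bounded class of functions, and write $f_i=f(i,X_i)$. Suppose that, for any two realizations $X$ and $X'$, the vector $(f(i,X_i),f(i,X_i'))_i$ takes at most $G$ values as $f$ varies. Then, with probability at least $1-Ge^{-y}$,
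\[
\sum_i\E(f_i-f_i^2)\le\sum_i(f_i+f_i^2)+y\qquad\text{for all }f\in\mathcal F.
\]
\end{lemma}

\begin{proof}
Let $Z=\sup_f\sum_i[\E(f_i-f_i^2)-f_i-f_i^2]$. Take an independent copy $X'$, with values $f_i'$, and independent fair signs $\sigma_i$. By Jensen's inequality and symmetry,
\[
\E e^Z\le\E\sup_f\exp\sum_i\bigl[\sigma_i(f_i'-f_i)-f_i^2-f_i'^2\bigr]\le G.
\]
The last step bounds the supremum by a sum of at most $G$ terms and uses $\cosh(a-b)\le e^{a^2+b^2}$. Markov's inequality finishes the proof.
\end{proof}

Call an index $j\in\{0,\dots,m\}$ \emph{strong} for $h$ if $s_j(h)\ge768L$, and \emph{weak} otherwise.

\begin{lemma}\label{lem:event}
Under Assumption~\ref{ass:shared}, with probability at least $1-\delta$, the hypothesis $h^*$ is unbeaten and every unbeaten $h$ has the following properties.
\begin{enumerate}
\item[(a)] In the contest of the challenger $h^*$ against $h$, the means $\bar A=\E A$ and $\bar N=\E N$ of every cell satisfy
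\[
\Bigl|\sqrt{\bar A}-\sqrt{q\bar N}\Bigr|\le144\sqrt\Lambda,\qquad\Bigl|\sqrt{\bar N-\bar A}-\sqrt{(1-q)\bar N}\Bigr|\le144\sqrt\Lambda .
\]
\item[(b)] $\sum_{j\text{ strong}}s_j(h)\le512\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Sauer's lemma, $\cH$ has at most $(2M+1)^d\le e^\Lambda$ traces on $2M$ points. Also $|W|\le3M$.

\emph{Group test.} Let $X_j$ be the record of user $j$. Consider the events counted by $N$, $A$ and $N-A$, over all cells and all contests in which one side is $h^*$. Apply Lemma~\ref{lem:offset} to their indicators multiplied by $\pm w$, $w\in W$. There are at most $3n^3$ cells, so $G\le108M^4e^\Lambda$. Take $y=5\Lambda$. With probability at least $1-\delta/3$, every such count $Y$, with mean $\bar Y$, satisfies
\[
|Y-\bar Y|\le w(Y+\bar Y)+5\Lambda/w\qquad\text{for all }w\in W.
\]
We claim that $|\sqrt Y-\sqrt{\bar Y}|\le36\sqrt\Lambda$. This is immediate if $Y+\bar Y\le1280\Lambda$. Otherwise $w_*=\sqrt{5\Lambda/(Y+\bar Y)}$ lies in $[1/M,1/16]$. Choosing $w\in(w_*/2,w_*]$ gives $|Y-\bar Y|\le3\sqrt{5\Lambda(Y+\bar Y)}$, and the claim follows.

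Given $K_j$, the votes of user $j$ are independent and identically distributed. If the incumbent is $h^*$, their mean is nonpositive. Then $\bar A\le q\bar N$, and by the claim the group test does not beat $h^*$. If the challenger is $h^*$, then $\bar A\ge q\bar N$. In this case the claim gives (a) for every $h$ that the group test does not beat.

\emph{Individual test.} Now let the $X_i$ be the individual samples, and put $v=zh^*(x)\mathbf 1\{h(x)\ne h^*(x)\}$. For a sample of user $j$, we have $\E v=e_j$ and $\E|v|=u_j$. Fix $B\subseteq\{0,\dots,m\}$ and $w_j\in W$ for $j\in B$. Consider the two classes, indexed by $h$, given by
\[
f^+=w_jv+2w_j^2|v|,\qquad f^-=w_jv-6w_j^2|v|
\]
on the samples of users $j\in B$, and by zero elsewhere. Since $w_j\le1/16$, both satisfy $f^2\le2w_j^2|v|$. Apply Lemma~\ref{lem:offset} to each class with $y=2\Lambda+3L|B|$. The total failure probability, over both classes and all $B$ and $(w_j)$, is at most
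\[
2e^{-\Lambda}(1+|W|e^{-3L})^{m+1}\le4e^{-L}\le\delta/3.
\]
Let $S_j$ denote the sum of $v$ over the samples of user $j$. The two classes give, respectively,
\begin{align}
\sum_{j\in B}(-w_jS_j-4w_j^2K_j)&\le2\Lambda+3L|B|,\label{eq:valid}\\
\sum_{j\in B}n_ju_jw_j(\gamma_j-8w_j)&\le\sum_{j\in B}(w_jS_j-4w_j^2K_j)+2\Lambda+3L|B|.\label{eq:power}
\end{align}
By \eqref{eq:valid}, the individual test does not beat $h^*$. If $h$ is unbeaten, the right side of \eqref{eq:power} is at most $4\Lambda+6L|B|$. Take $B$ to be the set of strong indices. These have $\gamma_j\ge1/M$, so we may choose $w_j\in(\gamma_j/32,\gamma_j/16]$. The left side is then at least $\sum_Bs_j/64$. Since $6L\le s_j/128$ on $B$, we obtain (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We prove a weighted statement, which Theorem~\ref{thm:adapt} will need. A \emph{weighting} is a vector $\omega\in[1/32,32]^m$ with sum $m$. Define $I^\omega_\tau$ as in Definition~\ref{def:info}, with $\omega_j\pi_j(k)$ in place of $\pi_j(k)$ in $N_k$ and $Q_k$. Theorem~\ref{thm:upper} follows from Lemma~\ref{lem:event} and the case $\omega\equiv1$ of the next lemma.

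\begin{lemma}\label{lem:key}
If a profile has properties (a) and (b) of Lemma~\ref{lem:event}, then $I^\omega_\tau\le CdL^4/\tau$ for every weighting $\omega$ and every $\tau\in(0,1]$.
\end{lemma}

\begin{proof}
Let $\Delta(a,b)=(a-b)^2/(a+b)$, with $\Delta(0,0)=0$. This function is convex and homogeneous of degree one, hence subadditive. It satisfies $\Delta(a,b)\le2(\sqrt a-\sqrt b)^2$. Write $S$ for the sum of the coordinates on $\{\pm1\}^k$, and call the sets $\{S\ge t\}$ and $\{S<t\}$ \emph{tails}.

\emph{Step 1: smoothing produces strata.} A $\Bin(n,\theta u_j)$ variable is obtained by keeping each of $K_j\sim\Bin(n,u_j)$ votes with probability $\theta$. Hence $\pi_j(k)=\sum_{l=k}^n\Pp(K_j=l)\,c_k(l)$, where
\[
c_k(l)=\frac1\tau\int_{1-\tau}^1\binom lk\theta^k(1-\theta)^{l-k}\,d\theta=\frac{\Pp(\Bin(l+1,1-\tau)\le k)}{\tau(l+1)}.
\]
The identity holds because $l+1$ times the integrand is the density of the $(k+1)$-th smallest of $l+1$ uniform variables. The right side is nonincreasing in $l$. Put $\alpha_{kk'}=c_k(k')-c_k(k'+1)$ for $k\le k'<n$, and $\alpha_{kn}=c_k(n)$. Then
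\begin{equation}\label{eq:strata}
\pi_j(k)=\sum_{k'=k}^n\alpha_{kk'}\,\Pp(k\le K_j\le k'),\qquad\alpha_{kk'}\ge0,\qquad\sum_{k'}\alpha_{kk'}\le\frac1{\tau(k+1)}.
\end{equation}

Let $T$ be a tail, and let $q_j(T)$ be its probability under $k$ independent signs of mean $\gamma_j$. With $\nu_j=\Pp(k\le K_j\le k')$, property (a) gives
\[
\Delta\Bigl(\sum_j\nu_jq_j(T),\ \sum_j\nu_jU_k(T)\Bigr)\le2\cdot144^2\Lambda.
\]
The differences $q_j(T)-U_k(T)$ all have the same sign. So inserting the weights $\omega_j$ multiplies the left side by at most $32^3$. By \eqref{eq:strata} and subadditivity, every tail satisfies
\begin{equation}\label{eq:tails}
N_k\,\Delta\bigl(Q_k(T),U_k(T)\bigr)\le D_k:=\frac{C\Lambda}{\tau(k+1)}.
\end{equation}

\emph{Step 2: from tails to the whole law.} The ratio $R=Q_k/U_k$ is a nondecreasing function of $S$, since every $\gamma_j\ge0$. Let $\psi=(R-1)/(R+1)\in[-1,1]$. For $r>0$, the sets $\{\psi\ge\sqrt r\}$ and $\{\psi\le-\sqrt r\}$ are tails or empty. Each such set $T$ has $\Delta(Q_k(T),U_k(T))\ge r\,(Q_k+U_k)(T)$. By \eqref{eq:tails},
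\[
N_k\,(Q_k+U_k)(\psi^2\ge r)\le\min\{2N_k,\ 2D_k/r\}.
\]
Integrate over $r\in[0,1]$, splitting at $1/m$, and sum over $k$. Since $\sum_kN_k\le m$, we get
\begin{equation}\label{eq:tri}
\sum_{k=1}^nN_k\,\E_{U_k}\frac{(R-1)^2}{R+1}\le2+2\log m\sum_{k=1}^nD_k\le\frac{C\Lambda L^2}\tau .
\end{equation}

\emph{Step 3: large likelihood ratios.} We have $\KL(Q_k\|U_k)=\E_{U_k}[R\log R-R+1]$. Put $y=8000L$. When $R\le e^y$,
\[
R\log R-R+1\le4y\,\frac{(R-1)^2}{R+1}.
\]
Indeed, for $R\le3$ the left side is at most $(R-1)^2$, and for $R>3$ we have $(R-1)^2/(R+1)\ge R/3$. By \eqref{eq:tri}, this range contributes at most $C\Lambda L^3/\tau$ to $I_\tau^\omega$.

For the other range, note that $\log R\le S^2/k$. To see this, maximize the likelihood over the mean of the signs, and use that a sign of mean $\gamma$ has divergence at most $\gamma^2$ from a fair sign. So the range $R>e^y$ contributes at most
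\[
\sum_{j=1}^m\omega_j\,\E\bigl[Y_j\mathbf 1\{Y_j>y\}\bigr].
\]
Here $Y_j=S^2/K$, where $K\sim\pi_j$ and $S$ is a sum of $K$ independent signs of mean $\gamma_j$, with $Y_j=0$ if $K=0$.

Always $\E Y_j\le1+s_j$. By (b), the strong users contribute at most $C\Lambda$. For a weak user,
\[
Y_j\le2K\gamma_j^2+2(S-K\gamma_j)^2/K,\qquad\E e^{K\gamma_j^2}\le e^{2s_j}\le e^{1536L}.
\]
The inequalities of Markov and Hoeffding give $\Pp(Y_j>y)\le e^{1536L-y/4}+2e^{-y/8}\le3e^{-L}$. Since $Y_j\le n$, the weak users contribute at most $3mne^{-L}\le1$. Finally, $s_0\le768\Lambda$ by (b).
\end{proof}

\subsection{Properties of the Evidence}

\begin{lemma}\label{lem:props}
Fix a profile, $\tau\in[0,1]$ and a weighting $\omega$.
\begin{enumerate}
\item[(i)] If every $u_j$ is multiplied by $a\in[0,1]$, the new evidence is at most $aI^\omega_\tau$. Also $I_\tau^\omega\le I_0^\omega$.
\item[(ii)] Let $\omega\equiv1$. For $B\subseteq\{1,\dots,n\}$, put $t_j=\sum_{k\in B}k\pi_j(k)$. Then
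\[
\sum_{k\in B}N_k\KL(Q_k\|U_k)\ge\frac{(\sum_{j\ge1}\gamma_jt_j)^2}{2\sum_{j\ge1}t_j}.
\]
\item[(iii)] Partition the users into blocks. Suppose that each block $B$ has a common value $u_B>0$ of $u_j$, and that within it either $\gamma_j$ is constant or every $s_j\le1$. Then
\[
I^\omega_\tau\le s_0+C\sum_B\frac{n\,(\sum_{j\in B}e_j)^2}{|B|\,u_B}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $(v_1,\dots,v_k)\sim Q_k$, and keep each coordinate independently with probability $a$. Given the kept set $T$, the divergence of $v_T$ from the uniform law is
\[
|T|\log2-H(v_T)\le\sum_{i\in T}\bigl[\log2-H(v_i\mid v_1,\dots,v_{i-1})\bigr],
\]
where $H$ is Shannon entropy. The mean of the right side over $T$ is $a\,\KL(Q_k\|U_k)$. By convexity, forgetting everything about $(k,T)$ except $|T|$ can only lower the mean divergence. The term $s_0$ scales by $a$. This proves the first claim. The second follows from the same argument, applied to the users only, with the random retention probability $\theta\le1$.

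(ii) Each coordinate under $Q_k$ has mean $\bar\gamma_k=\sum_j\pi_j(k)\gamma_j/N_k$. Subadditivity of entropy and Pinsker's inequality give $\KL(Q_k\|U_k)\ge k\bar\gamma_k^2/2$. Now apply the Cauchy--Schwarz inequality over $k\in B$.

(iii) By (i) we may take $\tau=0$. By convexity, the sum over $k$ is at most the total of the corresponding sums for the separate blocks. Within a block, the number of votes is $\Bin(n,u_B)$, whatever the type. Let $\gamma,\gamma'$ be independent draws from the $\gamma_j$ of the block, with probabilities proportional to $\omega_j$. If every $s_j\le1$, then bounding $\KL$ by $\chi^2$ shows that the mean divergence is at most
\[
\E(1+u_B\gamma\gamma')^n-1\le2nu_B(\E\gamma)^2 .
\]
If $\gamma$ is constant, the mean divergence is at most $nu_B\gamma^2$. Multiply by $\sum_B\omega_j$ and use $\omega_j\in[1/32,32]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

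We prove the theorem for any weighting $\omega$, where types are drawn with probabilities $\omega_j/m$ and $I_\tau^\omega$ replaces $I_\tau$. Let $\sigma\in\{\pm1\}^{d-1}$ list the values of $h^*$ on the hard points. As a reference law for the data, keep the law of the comparisons and the labels at $x_0$, and replace all labels on hard points by fair coins. This law does not depend on $\sigma$.

Given a user's comparisons, the posterior of the type depends only on the number $K$ of hard ones. The signs $zh^*(x)$ on those comparisons then have law $Q_K$. So the record of one user has divergence $\sum_k(N_k/m)\KL(Q_k\|U_k)$ from the reference. One expert sample has divergence at most $u_0\gamma_0^2$. Hence the mutual information between $\sigma$ and the data is at most $aI_\tau^\omega\le(d-1)/32$.

The coordinates of $\sigma$ are independent, so their separate mutual informations $\iota_i$ with the data sum to at most $(d-1)/32$. By Pinsker's inequality, the laws of the data given $\sigma_i=1$ and given $\sigma_i=-1$ are within $\sqrt{2\iota_i}$ in total variation. The expected fraction of wrong hard points is therefore at least
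\[
\frac1{d-1}\sum_i\frac{1-\sqrt{2\iota_i}}2\ge\frac38 .
\]
A variable in $[0,1]$ with mean at least $3/8$ is at least $1/8$ with probability at least $2/7$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Call a profile \emph{admissible} if its numbers $u_j$ and $e_j$ satisfy \eqref{eq:class}. Let $\bar I=\sup_\omega I^\omega_{1/2}$, where the supremum is over all weightings.

\begin{lemma}\label{lem:hard}
If $d\ge2$, every admissible profile satisfies $\eps^*(\rho,\beta)\ge c\,e_0\min\{1,d/\bar I\}$.
\end{lemma}

\begin{proof}
Let $a=\min\{1/2,(d-1)/(32\bar I)\}$. Multiply $u_1,\dots,u_m$ by $a$, and multiply $u_0$ by $a/2$. Let $\Gamma(t)=\min\{32t,\,1-(1-t)/32\}$, a distribution function on $[0,1]$, and set
\[
\omega_r=m\bigl[\Gamma(r/m)-\Gamma((r-1)/m)\bigr].
\]
This is a weighting. Consider the canonical problem of the new profile with $\tau=1/2$, these weights, $m$ users and $n_0$ expert samples. By Lemma~\ref{lem:props}(i), its evidence is at most $(d-1)/32$. By the weighted form of Theorem~\ref{thm:lower}, every learner has target excess risk at least $ae_0/16$ with probability at least $2/7$. It remains to show that the random instance lies in $\cM(\rho,\beta)$ with probability at least $0.94$, since $2/7-0.06>1/10$.

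\emph{Each user satisfies the conditions of its type.} Assumption~\ref{ass:shared} holds by construction. If $h(x_0)\ne1$, all excess risks are at least $1/2$, and \eqref{eq:class} holds because $C_0\ge2$. Otherwise, let $h$ be wrong on a fraction $f$ of the hard points. A user of type $r$ has disagreement and excess risk $(tu_r,te_r)$, where $t=f\theta a\le1$. The target has $(t_0u_0,t_0e_0)$, where $t_0=fa/2\le t$. The conditions \eqref{eq:class} with exponent $\rho_r$ follow from admissibility, because $t\le t^\beta$, $t_0\le t_0^\beta$ and $t_0\le t^{1/\rho_r}$. They then hold for every larger exponent too.

\emph{The types are good enough.} It now suffices that, for every $r$, the $r$-th smallest type drawn is at most $r$. Generate the types from independent uniform variables, with order statistics $V_{(1)}\le\dots\le V_{(m)}$. The requirement is that $V_{(r)}\le\Gamma(r/m)$ for all $r$. By Chernoff's bound, $\Pp(V_{(r)}>32r/m)\le e^{-4r}$, and these probabilities sum to less than $0.02$. Daniels' theorem \cite{Dan} states that, for $\lambda\ge1$, the order statistics of $m$ independent uniform variables satisfy $V_{(i)}\ge i/(\lambda m)$ for all $i$ with probability $1-1/\lambda$. Apply it to the variables $1-V$ with $\lambda=32$. It shows that $V_{(r)}\le1-(m-r)/(32m)$ for all $r$, except with probability at most $1/32$. The total failure probability is below $0.06$.
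\end{proof}

On the event of Lemma~\ref{lem:event}, the profile of $\hat h$ is admissible after reordering. By Lemma~\ref{lem:key}, it has $\bar I\le CdL^4$. Lemma~\ref{lem:hard} gives $\eps^*(\rho,\beta)\ge c\,e_0(\hat h)/L^4$, which proves Theorem~\ref{thm:adapt}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

The ratio $\varphi(\xi)/\xi$ is nondecreasing, and all powers of $\eps$ in \eqref{eq:F} are at least one. So $F$ is nondecreasing, and $F(a\eps)\le aF(\eps)$ for $a\in[0,1]$.

\subsubsection*{Upper bound}

In this part, $C$ may depend on $C_0$. Work on the event of Lemma~\ref{lem:event}, with the profile of $\hat h$ reordered as in \eqref{eq:class}. Let $I=I_{1/2}(\hat h)\le CdL^4$ and $\eps=e_0/C_0$, so that $e_j\ge\eps^{\rho_j}$. Put $\xi_j=n_je_j^{2-\beta}$. The noise condition gives $\xi_j\le C_0s_j$. In particular, the first term of $F(\eps)$ is at most $C_0I$.

Apply Lemma~\ref{lem:props}(ii) with $B=\{1,\dots,n\}$, for which $t_j=3nu_j/4$. With sums over $j\ge1$, the noise condition and concavity give
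\begin{equation}\label{eq:pool}
I\ge\frac{3n(\sum_je_j)^2}{8\sum_ju_j}\ge\frac3{8C_0}\,mn\Bigl(\frac1m\sum_je_j\Bigr)^{2-\beta}.
\end{equation}
So the second term of $F(\eps)$ is at most $CI$. For the third term, we show that
\begin{equation}\label{eq:third}
\sum_{j=1}^m\varphi\bigl(\xi_j/(CL^2)\bigr)\le CdL^5 .
\end{equation}
The strong users contribute at most $512C_0\Lambda$, by Lemma~\ref{lem:event}(b). If $\beta=0$, the weak users contribute nothing, because $\xi_j<768C_0L$. Assume now that $\beta>0$, and note that $\varphi(\xi)\le\xi^{1/\beta}$ for all $\xi$. A user with $nu_j<8L$ has $\xi_j\le64L^2n^{\beta-1}$, and so contributes at most $n^{-(1-\beta)/\beta}\le d/m$.

Split the remaining weak users into at most $2L$ levels $\{j:u\le u_j<2u\}$, each with $nu\ge8L$. Fix a level, and apply Lemma~\ref{lem:props}(ii) with $B=\{k\ge nu/4\}$. We use three facts.
\begin{itemize}
\item A user of this level has $t_j\ge3nu_j/4-nu/4\ge nu_j/2$.
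\item A user with $u_j<u/24$ has $t_j\le n2^{-nu/4}\le ne^{-L}$, by Chernoff's bound. These $t_j$ sum to at most $1$.
\item Every user with $u_j\ge u/24$ has $\gamma_j\ge\underline\gamma:=(u/24)^{(1-\beta)/\beta}C_0^{-1/\beta}$, by the noise condition.
\end{itemize}
Let $Y=\sum_j\gamma_jt_j$. The last two facts give $I\ge Y^2/(2Y/\underline\gamma+2)$, and hence $Y\underline\gamma\le4I+1$. By the first fact, the sum of $ne_j\underline\gamma$ over the level is at most $8I+2$. A weak user of the level has $u>u_j/2\ge ne_j^2/(1536L)$, so
\[
ne_j\underline\gamma\ge ne_j\Bigl(\frac{ne_j^2}{24\cdot1536L}\Bigr)^{(1-\beta)/\beta}C_0^{-1/\beta}\ge\Bigl(\frac{\xi_j}{CL}\Bigr)^{1/\beta}.
\]
Summing over the levels proves \eqref{eq:third}.

It follows that $F(\eps/(CL^2))\le CdL^5$. With a larger constant, $F(\eps/(CL^7))\le d$. Hence $e_0(\hat h)\le CL^7\eps_F$.

\subsubsection*{Lower bound}

Fix $0<\eps<\eps_F$, so that $F(\eps)\le d$. By Lemma~\ref{lem:hard}, it suffices to find an admissible profile with $e_0=\eps$ and $\bar I\le Cd$. Let $b_j=\eps^{\rho_j}$, let $\bar b$ be their mean, and now put $\xi_j=nb_j^{2-\beta}$. Take $(u_0,e_0)=(\eps^\beta,\eps)$, so that $s_0=n_0\eps^{2-\beta}\le d$. The profile is admissible if $b_j\le e_j\le u_j\le e_j^\beta$ for all $j\ge1$. If $\bar b=0$, take $u_j=0$ for all $j\ge1$. Otherwise we build blocks for Lemma~\ref{lem:props}(iii), and call $n(\sum_Be_j)^2/(|B|u_B)$ the \emph{cost} of a block.

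If $\beta=0$, take $(u_j,e_j)=(1,b_j)$. Each user with $\xi_j\ge1$ forms a block of cost $\xi_j$. The others form one block. They have the smallest values of $b_j$, so its cost is at most $mn\bar b^2$. The total cost is at most $F(\eps)$.

Let $\beta>0$. Call a user a \emph{reserve} if $b_j\le2\bar b$. At least $m/2$ users are reserves. Each other user with $\xi_j\ge1$ gets $(u_j,e_j)=(b_j^\beta,b_j)$ and forms a block of cost $\xi_j$. Call the remaining users \emph{hidden}. For a hidden user, let $a_j$ be the least integer power of two that is at least
\[
\max\bigl\{2\bar b,\ (nb_j^2)^{1/\beta},\ b_j^{1/\beta}\bigr\}.
\]
All three numbers are at most $b_j$, so $a_j\le2b_j\le1$.

For each value $a$ that occurs, let $E_a$ be the sum of $b_j$ over the hidden users with $a_j=a$. Form a block from these users and $\lfloor E_a/a\rfloor$ reserves. There are enough reserves, because $\sum_aE_a/a\le\sum_jb_j/(2\bar b)=m/2$. In this block, set
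\[
u_j=a^\beta,\qquad e_j=\max\{b_j,a\}.
\]
These values satisfy $b_j\le e_j\le u_j\le e_j^\beta$. The hidden users have $nb_j^2\le a^\beta$, and the reserves have $e_j=a$. So if $na^{2-\beta}\le1$, every $s_j\le1$, and otherwise every $e_j=a$. In both cases Lemma~\ref{lem:props}(iii) applies.

The block has between $E_a/a$ and $3E_a/a$ members, so its $e_j$ sum to at most $4E_a$. Its cost is therefore at most $16nE_aa^{1-\beta}$. For each hidden user,
\[
nb_ja_j^{1-\beta}\le2\max\bigl\{nb_j(2\bar b)^{1-\beta},\ \xi_j^{1/\beta},\ nb_j^{1/\beta}\bigr\}.
\]
The third entry exceeds the second only if $b_j<1/n$, and then it is at most $n^{-(1-\beta)/\beta}\le d/m$. These blocks thus have total cost at most $C(F(\eps)+d)$.

Finally, the unused reserves get $(u_j,e_j)=((2\bar b)^\beta,2\bar b)$. They form one block, of cost at most $4mn\bar b^{2-\beta}$. Hence $\bar I\le Cd$, as required. \qed

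\subsection{Proofs for Proposition~\ref{prop:smooth} and Example~\ref{ex:two}}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
Choose $h^*$ uniformly from $\cH$, and let $p=(1+h^*)/2$. User $j$ puts mass $u_j=1/2+j/(2m)$ on $x_1$, and the rest on $x_0$, where the label is noiseless. Independently for each user, the attentiveness at $x_1$ is $n^{-1/2}$ with probability $\lambda=1/(10\sqrt m)$, and $0$ otherwise. Call the users of the first kind \emph{informative}.

Fix $h^*$ and average over the informative set. The $\chi^2$-divergence of the data from the law with fair labels at $x_1$ is
\[
\prod_{j=1}^m\Bigl(1+\lambda^2\bigl[(1+u_j/n)^n-1\bigr]\Bigr)-1\le e^{0.02}-1 .
\]
The total variation distance is thus below $0.08$, and every learner outputs the wrong hypothesis with probability at least $0.42$.

With probability tending to one, at least $\sqrt m/20$ users are informative. The windows $B_j=\{k:|k-nu_j|<n/(4m)\}$ are disjoint. By Hoeffding's inequality, $K_j\notin B_j$ with probability at most $2\exp(-n^{1/3}/8)$. So, by Lemma~\ref{lem:props}(ii) with $\tau=0$, the window of each informative user contributes at least a constant to the evidence $I_0$ of the wrong hypothesis. That evidence is then at least $c\sqrt m$. Averaging over the instances proves the claim.
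\end{proof}

\begin{proof}[Proof of the bounds in Example~\ref{ex:two}]
Work on the event of Lemma~\ref{lem:event}, and let $\eps$ be the error of $\hat h$. Every $u_j$ equals $\eps$, and $\sum_{j\ge1}e_j\ge g\eps$. The first inequality in \eqref{eq:pool} needs no noise condition, and gives $\eps\le CdL^4m/(g^2n)$. Each attentive user has $s_j=n\eps$. By Lemma~\ref{lem:event}(b), either $n\eps<768L$ or $gn\eps\le512dL$. Together these prove the upper bound.

For the lower bound, take the profile with every $u_j=\eps$, with $\gamma_j=1$ for the target and $g$ users, and with $\gamma_j=0$ for the others. Lemma~\ref{lem:props}(iii) with two blocks gives $I_0\le Cgn\eps$. If $n\eps\le1$, a single block gives $I_0\le Cg^2n\eps/m$. So $I_0\le(d-1)/32$ for $\eps=c\min(1,\eps_g)$. Apply Theorem~\ref{thm:lower} with $\tau=0$ and $a=1$.
\end{proof}

\end{document}
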